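# Benign Conflict: When Overparameterized Linear Regression with Constant-Stepsize SGD Learns Two Groups with Contradictory Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

When two groups follow different linear rules and both vary in every feature direction, a single linear model is expected to compromise between them. We show that an overparameterized model trained by stochastic gradient descent (SGD) can instead learn both rules, without group labels. We give a necessary and sufficient condition for both group excess risks to vanish. We then study groups whose principal directions differ by a small random rotation, and prove a zero-one law: depending on whether one series diverges, SGD almost surely resolves every conflict or none. Our main result is a pair of matching finite-sample bounds on the worst-case group excess risk, valid in any dimension $d\le\infty$. For example, let both groups have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ satisfying a doubling condition, and rotate a minority of mass $p$ isotropically by a small angle $\varepsilon$. After $N$ noiseless steps of size $\gamma$, its worst-case excess risk has order $\min\{\lambda_1,(\lambda_d+1/(\gamma N))/(p\varepsilon^2)\}$. No rotation of that size does better by more than a constant factor.

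## 1 Introduction

The generalization of SGD in overparameterized linear regression is well understood when one parameter vector is optimal for everyone [2, 5, 6]. Subramonian, Sagun, Chang and Sun [1] proposed studying the excess risk of a group $m$ that has its own optimal parameters $w_m^*$. They take all covariances to be positive definite and allow the dimension to be infinite. Their bound can tend to zero even when $w_m^*$ is not optimal for the population.

That conclusion cannot hold in general. Let $x\sim\mathcal N(0,1)$ in both groups, with $y=0$ in a group of mass $p$ and $y=x$ in the rest. Averaged SGD converges to $1-p$, so the group's excess risk tends to $(1-p)^2/2$, whereas Theorem 1 of [1] gives $O(1/N)$. (Its proof needs the gradient at $w_m^*$ to have mean zero under the population, which is assumed only under the group.) This counterexample is one-dimensional, however, and it leaves a question open:

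> *Can SGD ever learn two groups with positive definite covariances and different optimal parameters? If so, is this typical, and how fast does it happen?*

Consider a linear risk score fitted to finely sampled physiological recordings from two groups of patients. Suppose that a pattern predicting illness in one group predicts health in the other. Since neither group has a feature direction to itself, it seems that the score must fail one of them. We show that slightly different recording equipment can be enough for it to serve both. The score then applies a different rule to each group, although it is linear and has never seen group membership.

We call this phenomenon *benign conflict*. We characterize when it occurs (Theorem 1), find the exact threshold at which a random rotation produces it (Theorem 2), and determine the resulting worst-case group excess risk up to constant factors (Theorem 3). We then interpret the bounds and evaluate them for isotropic rotations and power-law spectra.

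## 2 Related work

**Excess risk of SGD** Our handling of gradient noise uses the martingale representation of averaged iterates [3] and the bias-variance splitting of [2]. Bounds under covariate shift [5, 6] assume a common minimizer, which excludes conflict. Dieuleveut and Bach [4] allow the best predictor to lie outside the parameter space and obtain rates from an assumed source condition. Our task is to determine the approximation error that such a condition would postulate.

**Learning from heterogeneous groups** High-dimensional risks of pooled estimators are studied in [7, 8, 9, 10]. The closest of these, [7], allows different parameters and covariances for two groups, but assumes that the covariances commute. In [8], model shift is treated with a shared covariance, and eigenvalues are bounded away from zero. Commutativity and bounded conditioning each rule out benign conflict. Overparameterized models can also memorize minority training points through noise features [11]. Our results concern test risk instead.

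**Operator ranges** Von Neumann [12] proved that every nonclosed operator range in a separable Hilbert space meets some unitary image of itself only at zero. Such unitaries are generic in the sense of Baire category [15] and can be taken to be reflections [14]. It is also classical that the parallel sum of two positive operators vanishes exactly when the ranges of their square roots intersect trivially [13, 14]. Theorem 1 transfers this last fact to SGD. The threshold in Theorem 2 and the rates in Theorem 3 are, to our knowledge, new.

## 3 Problem setup

Features lie in a real separable Hilbert space $\mathcal H$ of dimension $d\le\infty$. The population is $\mathcal D=p\mathcal D_m+q\mathcal D_r$, where $p\in(0,1)$, $q=1-p$, and $r$ denotes the rest of the population. In group $g\in\{m,r\}$, the label is $y=\langle w_g^*,x\rangle+\xi$. We call $\Delta:=w_m^*-w_r^*$ the *conflict*.

SGD starts at $w_0=0$, draws independent $(x_t,y_t)\sim\mathcal D$, and computes
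$$w_t=w_{t-1}-\gamma(\langle w_{t-1},x_t\rangle-y_t)x_t,\qquad \bar w_N=\frac1N\sum_{t=0}^{N-1}w_t,\qquad N\ge2.$$
Write $H_g=\mathbb E_{\mathcal D_g}[xx^T]$, $H=pH_m+qH_r$, $\|v\|_M^2=\langle v,Mv\rangle$ and $\rho=1/(\gamma N)$. The excess risk of group $g$ is
$$\mathcal E_g=\tfrac12\,\mathbb E\|\bar w_N-w_g^*\|_{H_g}^2,$$
where the expectation is over the training sample. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Hilbert–Schmidt norm.

## 4 Main result

We begin with the assumptions used throughout.

**Assumption 1 (Regularity conditions)** $H_m$ and $H_r$ have finite trace and are positive definite, meaning that $\langle v,H_gv\rangle>0$ for $v\ne0$. Let $R=\max_g\operatorname{tr}H_g$.

**Assumption 2 (Fourth moment conditions)** For some $\alpha\ge1$, each group and every bounded $M\succeq0$ satisfy $\mathbb E_{\mathcal D_g}[xx^TMxx^T]\preceq\alpha\operatorname{tr}(H_gM)H_g$. Centered Gaussian groups satisfy this with $\alpha=3$. It implies the population condition of [1] with constant $\alpha/\min\{p,q\}$.

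**Assumption 3 (Noise conditions)** The noise $\xi$ has mean zero and variance $\sigma^2$, and is independent of the features and the group.

**Assumption 4 (Learning rate condition)** $\gamma\le1/(2\alpha R)$.

**Theorem 1** *Fix $\gamma$ and let $\mathcal R=\operatorname{ran}H_m^{1/2}\cap\operatorname{ran}H_r^{1/2}$. Both $\mathcal E_m$ and $\mathcal E_r$ converge as $N\to\infty$. If $\Delta\perp\mathcal R$, both limits are zero. Otherwise both are positive. If $0\ne\Delta\perp\mathcal R$, then $\|\mathbb E\bar w_N\|\to\infty$.*

If $d<\infty$ or the covariances commute, then $\mathcal R$ contains an orthonormal basis, so every nonzero conflict leaves positive risk.

For an example of the opposite behavior, let $d=\infty$ and take a unit vector $\Delta\notin\operatorname{ran}H_r^{1/2}$. Put $H_m=UH_rU$ with $U=I-2\Delta\Delta^T$. Every $v\in\mathcal R$ satisfies $2\langle\Delta,v\rangle\Delta=v-Uv\in\operatorname{ran}H_r^{1/2}$, which forces $\langle\Delta,v\rangle=0$. Thus SGD learns both groups, even if $w_m^*=-w_r^*$.

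This reflection was tailored to the conflict. We next consider a misalignment drawn without regard to the labels.

**Assumption 5 (Random misalignment)** In an orthonormal basis $(e_i)$,
$$H_r=\operatorname{diag}(\lambda_i),\qquad H_m=U\operatorname{diag}(\mu_i)U^T,\qquad U=(I+X)(I-X)^{-1},\qquad X_{ij}=\sqrt{s_is_j}\,W_{ij}.$$
Here $W$ is antisymmetric with independent $\mathcal N(0,1)$ entries above the diagonal. The sequences $(\lambda_i)$, $(\mu_i)$, $(s_i)$ are positive, non-increasing and summable. Group $m$ is a minority in the sense that $p\mu_i\le q\lambda_i$ for all $i$.

The operator $U$ is orthogonal, and $s_i$ sets how strongly direction $i$ is perturbed. We define the *angle* $\varepsilon$ by $\varepsilon^2=s_1\sum_is_i$; it satisfies $\mathbb E\|U-I\|\le6\varepsilon$ (Section A.2). Excess risks are computed conditionally on $U$.

**Theorem 2** *Let $d=\infty$ and let Assumptions 1–5 hold.*

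1. *If $\sum_js_j/\lambda_j=\infty$, then almost surely $\mathcal E_m\to0$ and $\mathcal E_r\to0$ for all $w_m^*,w_r^*$ simultaneously.*
2. *If $\sum_js_j/\lambda_j<\infty$, then almost surely both limits are positive whenever $w_m^*\ne w_r^*$. If, in addition, the groups are centered Gaussian and $\mu_i=\lambda_i$, then for each such pair the sum of the two excess risks is bounded away from zero over all measurable predictors.*

Rescaling $(s_j)$ does not affect this criterion, so the angle can be arbitrarily small. For Gaussian groups with equal spectra, linear SGD resolves the conflict whenever any predictor can.

For finite-sample bounds we add one condition, which both spectra in the experiments of [1] satisfy.

**Assumption 6 (Doubling)** For some $\kappa\in(0,1]$, $\lambda_j\ge\kappa\lambda_i$ and $\mu_j\ge\kappa\mu_i$ for all indices with $j\le2i$.

**Theorem 3** *For every $\kappa$ and every $\eta\in(0,1)$ there is $\varepsilon_0=\varepsilon_0(\kappa,\eta)>0$ with the following property. Let $d\le\infty$, let Assumptions 1–6 hold with $\varepsilon\le\varepsilon_0$, and define*
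$$\tau=\sum_j\frac{s_j}{q\lambda_j+\rho},\qquad k=\#\{i:\ p\tau s_i\mu_i\ge1\},\qquad V=\operatorname{tr}\big(H_mH(H+\rho)^{-2}\big).$$
*Then $k<d$, and for each $N$ and $\gamma$, with probability at least $1-\eta$ over $U$,*
$$2^{-15}\mu_{k+1}+\frac{\sigma^2V}{16N}\ \le\ \sup_{\|w_m^*\|,\|w_r^*\|\le1}\mathcal E_m\ \le\ \frac{51}{\kappa^2}\,\mu_{k+1}+\frac{3\sigma^2V}{N}.$$
*Moreover, $V\le\sum_i\mu_i/(p\mu_i+\rho)$. If $d=\infty$ and $\mu_i=\lambda_i$, then*
$$\frac{p\kappa^4}{8}\,d_{\rm eff}\le V\le\frac2p\,d_{\rm eff},\qquad d_{\rm eff}=\sum_i\min\{1,\gamma^2N^2\lambda_i^2\}.$$

All three theorems are proved in Section A.

### 4.1 Interpreting the group excess risk bounds

Informally, the rotation leaks a small amount of feature $i$ into each low-variance feature $j$, and it does so only in group $m$. Each such $j$ is therefore a noisy measurement of the interaction term $\mathbf 1\{g=m\}\,x_i$. Combining these measurements reconstructs the interaction at a cost of order $1/(\tau s_i)$ in regularized population loss. Leaving the conflict along direction $i$ unresolved costs $p\mu_i$. SGD resolves the $k$ directions where reconstruction is cheaper, and the first unresolved direction sets the worst-case risk.

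Three consequences follow.

1. *Distributional difference can help.* It is suggested in [1] that a group benefits from resembling the population. Under conflict, and within the range of Theorem 3, scaling up the rotation increases $k$ and lowers the conflict term $\mu_{k+1}$.
2. *Low-variance features do the work.* They carry almost no signal about either group's labels, yet they decide whether $\tau$ grows without bound.
3. *Representation sets the speed, but not the outcome.* The criterion of Theorem 1 does not involve $p$, whereas $k$ does.

Benign conflict also carries risks. Features can redundantly encode group membership [19], and here a linear model uses such an encoding to apply two unrelated rules. If the conflict comes from discriminatory labels, the model reproduces them.

There is a cost outside the population as well. Since $\|\mathbb E\bar w_N\|\to\infty$, the uniform boundedness principle gives a unit vector $u$ for which $\langle u,\mathbb E\bar w_N\rangle$ is unbounded. Any extra-population group with a linear rule whose covariance has top eigenvector $u$ then has excess risk unbounded in $N$.

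## 5 Worked examples

We evaluate Theorem 3 analytically in two settings. We take $\sigma=0$ unless stated otherwise, and write $\mathcal E_m^{\sup}$ for the supremum in the theorem. Statements about a random $U$ hold under its hypotheses and with its probability.

**Isotropic rotations** Let $d<\infty$ and $s_i=\varepsilon/\sqrt d$. Then $\tau s_i=(\varepsilon^2/d)\sum_j(q\lambda_j+\rho)^{-1}$. Doubling, applied to $j\ge d/2$, shows that this is of order $\varepsilon^2/(q\lambda_d+\rho)$. Doubling also gives $\mu_{k+1}\asymp\min\{\mu_1,1/(p\tau s_1)\}$. Hence, with constants depending only on $\kappa$,
$$\mathcal E_m^{\sup}\asymp\min\left\{\mu_1,\ \frac{q\lambda_d+1/(\gamma N)}{p\,\varepsilon^2}\right\}.$$
The limiting risk is governed by the *smallest* eigenvalue of $H_r$. For $\lambda_i=\mu_i=i^{-2}$, it has order $\min\{1,1/(p\varepsilon^2d^2)\}$, while for $U=I$ it has order one in every dimension.

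This order is the best possible among all orthogonal $U$ with $\|U-I\|\le\varepsilon\le1$. Indeed, put $t=(q\lambda_d+\rho)/(p\varepsilon^2)\ge\mu_d$, and let $i$ be the first index with $\mu_i\le t$. Then
$$p\mu_i\|Ue_i\|^2_{(qH_r+\rho)^{-1}}\le\frac{2p\mu_i}{q\lambda_i+\rho}+\frac{2p\mu_i\varepsilon^2}{q\lambda_d+\rho}\le4.$$
Lemma 1(c) below gives $\mathcal E_m^{\sup}\ge\mu_i/50\ge\kappa\min\{\mu_1,t\}/50$.

**Power laws** Let $d=\infty$, $\lambda_i=\mu_i=i^{-a}$ and $s_i=s_1i^{-b}$, with $a,b>1$, $p\le1/2$ and $\gamma N\ge2$. Here $k=\lfloor(p\tau s_1)^{1/(a+b)}\rfloor$. Splitting the sum defining $\tau$ at $j=(\gamma N)^{1/a}$ gives
$$\mathcal E_m^{\sup}\asymp\min\big\{1,(p\varepsilon^2T)^{-a/(a+b)}\big\},\qquad 
T=\begin{cases}(\gamma N)^{(a+1-b)/a},&b<a+1,\\ \log(\gamma N),&b=a+1,\\ 1,&b>a+1,\end{cases}$$
with constants depending only on $a$ and $b$. For fixed $p$ and $\varepsilon$, any $\sigma$, and $b<a+1$, we obtain
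$$\mathcal E_m^{\sup}\asymp(\gamma N)^{-\frac{a+1-b}{a+b}}+\frac{\sigma^2(\gamma N)^{1/a}}{N}.$$

In this regime the conflict term decays faster in $p$ than in $N$. Holding the group's expected sample size $pN$ fixed and adding majority data therefore increases that term like $N^{(b-1)/(a+b)}$, until it reaches constant order.

## 6 Discussion and conclusion

Positive definite covariances do not force an overparameterized linear model to compromise between contradictory groups. We identified exactly when averaged SGD learns both groups, showed that an arbitrarily small random rotation can suffice, and determined the worst-case risk up to constants.

Our rates concern two groups and one family of random rotations. The lower bound uses parameters that depend on $U$ and $N$, so a particular conflict may be resolved faster. It would be interesting to determine how many contradictory groups a model of dimension $d$ can serve, and whether learned representations display the same threshold.

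## References

[1] A. Subramonian, L. Sagun, K.-W. Chang, Y. Sun. Group excess risk bound of overparameterized linear regression with constant-stepsize SGD. TSRML Workshop at NeurIPS, 2022.

[2] D. Zou, J. Wu, V. Braverman, Q. Gu, S. Kakade. Benign overfitting of constant-stepsize SGD for linear regression. COLT, 2021.

[3] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim., 1992.

[4] A. Dieuleveut, F. Bach. Nonparametric stochastic approximation with large step-sizes. Ann. Statist., 2016.

[5] J. Wu, D. Zou, V. Braverman, Q. Gu, S. Kakade. The power and limitation of pretraining-finetuning for linear regression under covariate shift. NeurIPS, 2022.

[6] Y. Liu, H. Zhang, Q. Chen, C. Fang. Optimal algorithms in linear regression under covariate shift: on the importance of precondition. arXiv:2502.09047.

[7] A. Subramonian, S. Bell, L. Sagun, E. Dohmatob. An effective theory of bias amplification. ICLR, 2025.

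[8] Y. Song, K. Gu, N. Dörnemann, S. Bhattacharya, P. Sur. Quantifying the effect of distribution shift on minimum norm interpolation. arXiv:2406.13944.

[9] S. Maity, S. Roy, S. Xue, M. Yurochkin, Y. Sun. How does overparametrization affect performance on minority groups? arXiv:2206.03515.

[10] M.-A. Moisescu-Pareja, E. Dohmatob. New multiple descent phenomena induced by heterogeneous data. arXiv:2610.38002.

[11] S. Sagawa, A. Raghunathan, P. W. Koh, P. Liang. An investigation of why overparameterization exacerbates spurious correlations. ICML, 2020.

[12] J. von Neumann. Zur Theorie der unbeschränkten Matrizen. J. Reine Angew. Math., 1929.

[13] P. Fillmore, J. Williams. On operator ranges. Adv. Math., 1971.

[14] Y. Arlinskiĭ, V. Zagrebnov. Around the Van Daele–Schmüdgen theorem. arXiv:1312.6502.

[15] R. Israel. Some generic results in mathematical physics. Markov Process. Related Fields, 2004.

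[16] V. Bogachev. *Gaussian Measures*. AMS, 1998.

[17] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.

[18] R. van Handel. Structured random matrices. In *Convexity and Concentration*, Springer, 2017.

[19] C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. ITCS, 2012.

# A Proof of the main result

## A.1 Bias-variance decomposition

Let $w_t^{\rm bias}$ be the SGD iterate on the same features with the label noise removed. The remainder $w_t^{\rm var}=w_t-w_t^{\rm bias}$ satisfies
$$w_t^{\rm var}=(I-\gamma x_tx_t^T)w_{t-1}^{\rm var}+\gamma\xi_tx_t,\qquad w_0^{\rm var}=0.$$
It has mean zero given all features and group memberships. Therefore $\mathcal E_m=\text{bias}+\text{var}$, where
$$\text{bias}=\tfrac12\mathbb E\|\bar w_N^{\rm bias}-w_m^*\|^2_{H_m},\qquad\text{var}=\tfrac12\mathbb E\|\bar w_N^{\rm var}\|_{H_m}^2.$$
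The second term does not depend on $w_m^*$ or $w_r^*$.

Define $\varphi(t)=\frac1N\sum_{l=0}^{N-1}(1-\gamma t)^l$ and $F_j=\gamma\sum_{l=0}^{j-1}(I-\gamma H)^l$. For $0\le\gamma t\le1$ we have $(1-\gamma t)^N\le1/(1+\gamma Nt)$, and so
$$\frac{\rho}{t+\rho}\le\varphi(t)\le\min\Big\{1,\frac\rho t\Big\}\le\frac{2\rho}{t+\rho}.\tag{1}$$
Note that $\gamma\|H\|\le1/2$, that $F_N=\gamma N\varphi(H)$, and that the summands of $F_j$ are non-increasing. Hence, for $j\le N$,
$$\frac jN(H+\rho)^{-1}\preceq F_j\preceq F_N\preceq2(H+\rho)^{-1},\qquad HF_j\preceq I.\tag{2}$$

Both parts of the iterate obey a recursion $u_t=(I-\gamma H)u_{t-1}+\gamma c+\gamma\zeta_t$, where $u_0=0$, $c$ is deterministic, and $(\zeta_t)$ are martingale differences. Unrolling gives $\bar u_N-\mathbb E\bar u_N=\frac1N\sum_{t=1}^{N-1}F_{N-t}\zeta_t$. Thus
$$\operatorname{Cov}(\bar u_N)=\frac1{N^2}\sum_{t=1}^{N-1}F_{N-t}\,\mathbb E[\zeta_t\zeta_t^T]\,F_{N-t}.\tag{3}$$

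## A.2 Bounding the bias error

**Theorem 4** *Under the hypotheses of Theorem 3, $k<d$, and with probability at least $1-\eta$,*
$$2^{-15}\mu_{k+1}\le\sup_{\|w_m^*\|,\|w_r^*\|\le1}\text{bias}\le51\kappa^{-2}\mu_{k+1}.$$

We first reduce the bias to a deterministic quantity, and then control the effect of the rotation on that quantity.

Put $A=pH_m$, $B=qH_r$ and $D=(B+\rho)^{-1}$. Define $J:\mathcal H\to\mathcal H\oplus\mathcal H$ and $f\in\mathcal H\oplus\mathcal H$ by
$$Jw=(A^{1/2}w,B^{1/2}w),\qquad f=(A^{1/2}w_m^*,B^{1/2}w_r^*).$$
Let $K=JJ^T$, so that $\|K\|=\|J^TJ\|=\|H\|$. Let $P_m$ be the projection onto the first summand. Finally, set
$$\ell(w)=\|Jw-f\|^2,\qquad\Phi=\min_w\{\ell(w)+\rho\|w\|^2\}=\langle f,\rho(K+\rho)^{-1}f\rangle.$$

**Lemma 1** *Under Assumptions 1–4:*

*(a) $2p\cdot\text{bias}=\|P_m\varphi(K)f\|^2+\beta_N$, where $0\le\beta_N\le\Phi$, and $\beta_N\to0$ as $N\to\infty$ with $\gamma$ fixed.*

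*(b) $\text{bias}\le3\Phi/(2p)$.*

*(c) If $w_r^*=0$ and $w_m^*=v$ is a unit eigenvector of $H_m$ with eigenvalue $\mu$, then*
$$\text{bias}\ge\frac{\mu}{2(1+p\mu\|v\|_D^2)^2}.$$

**Proof of Lemma 1** Write $w_t$ for $w_t^{\rm bias}$, and put $p_m=p$, $p_r=q$. The noiseless stochastic gradient $G$ at $w$ has mean $J^T(Jw-f)=\frac12\nabla\ell(w)$. By Assumption 2,
$$\mathbb E[GG^T]\preceq\alpha\sum_gp_g\|w-w_g^*\|_{H_g}^2H_g.\tag{4}$$
In particular, $\mathbb E\|G\|^2\le\alpha R\,\ell(w)$. Convexity of $\ell$ and Assumption 4 now give, for every $u$,
$$\mathbb E\|w_t-u\|^2\le\mathbb E\|w_{t-1}-u\|^2-\tfrac\gamma2\mathbb E\ell(w_{t-1})+\gamma\ell(u).\tag{5}$$
Summing over $t\le N$ and minimizing over $u$ yields $\frac1N\sum_{t<N}\mathbb E\ell(w_t)\le2\Phi$.

(a) Taking means in the update gives $f-J\mathbb Ew_t=(I-\gamma K)^tf$, so $f-J\mathbb E\bar w_N=\varphi(K)f$. The identity therefore holds with $\beta_N=\operatorname{tr}(A\operatorname{Cov}(\bar w_N))$.

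Let $R_N=\max_g\operatorname{tr}(\varphi(H)H_g)\le R$. By (2), $F_j^{1/2}AF_j^{1/2}\preceq I$, and hence
$$\operatorname{tr}(AF_jH_gF_j)\le\operatorname{tr}(F_jH_g)\le\gamma NR_N.$$
The conditional covariance of $\zeta_t$ is at most the second moment in (4). So (3) gives
$$\beta_N\le\alpha\gamma R_N\cdot\frac1N\sum_{t<N}\mathbb E\ell(w_t)\le\frac{R_N}{R}\Phi.$$
Since $H$ is injective, $R_N\to0$ by dominated convergence. Also $\Phi\le\|f\|^2$, so $\beta_N\to0$.

(b) By (1), $\|\varphi(K)f\|^2\le\langle f,\varphi(K)f\rangle\le2\Phi$. Combine this with (a).

(c) Here $f=P_mf$ and $\|f\|^2=p\mu$. Cauchy–Schwarz and (1) give
$$\|P_m\varphi(K)f\|\ge\frac{\langle f,\varphi(K)f\rangle}{\|f\|}\ge\frac{\Phi}{\sqrt{p\mu}}.$$
For any $w$, put $t=\langle w,v\rangle$. Then $\|w-v\|_A^2\ge p\mu(t-1)^2$ and $\|w\|^2_{B+\rho}\ge t^2/\|v\|_D^2$. Minimizing the sum over $t$ gives $\Phi\ge p\mu/(1+p\mu\|v\|_D^2)$. Substituting into (a) proves the claim. ∎

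For the rotation we use the Chevet–Gordon inequality [17]. If $Z$ has independent $\mathcal N(0,1)$ entries, then
$$\mathbb E\|MZM'\|\le\|M\|_F\|M'\|+\|M\|\|M'\|_F.\tag{6}$$
It extends from matrices to Hilbert–Schmidt $M,M'$ by truncation. Let $S=\operatorname{diag}(s_i)$ and realize $W=(Z-Z^T)/\sqrt2$. Then (6) gives $\mathbb E\|X\|\le2\sqrt2\,\varepsilon$. Since $X$ is antisymmetric,
$$\|(I-X)^{-1}\|\le1,\qquad U-I=2X(I-X)^{-1}.\tag{7}$$
In particular, $\mathbb E\|U-I\|\le6\varepsilon$.

The next lemma shows that $D+X^TDX$ is close, in relative terms and in every direction, to the deterministic diagonal operator $Q:=D+\tau S$.

**Lemma 2** *Under Assumptions 5 and 6, for every integer $n\ge0$,*
$$\mathbb E\big\|Q^{-1/2}(D+X^TDX)Q^{-1/2}-I\big\|\le8\sqrt{\chi_n}+5\chi_n,\qquad\chi_n:=2^{1-n}\kappa^{-1}+\kappa^{-n}\varepsilon^2.$$

**Proof of Lemma 2** Write $D_j=(q\lambda_j+\rho)^{-1}$. Let $\Omega$ and $\Gamma$ be diagonal, with entries
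$$\omega_j=s_jD_j,\qquad\Gamma_i=\frac{s_i}{D_i+\tau s_i}\le\min\Big\{\frac1\tau,\frac{s_i}{D_i}\Big\}.$$
Both are trace class, and $\operatorname{tr}\Omega=\tau$. Put $\chi=\|\Omega\|\operatorname{tr}\Gamma$.

*Step 1: $\chi\le\chi_n$.* Doubling gives $D_j\le D_i/\kappa$ whenever $j\le2i$. Fix $j$. There are at least $j/2$ indices $i\in[j/2,j]$, and each has $\omega_i\ge\kappa\omega_j$. Therefore $\omega_j\le2\tau/(\kappa j)$, and
$$\sum_{i<2^{-n}j}\omega_j\Gamma_i\le2^{-n}j\,\frac{\omega_j}\tau\le\frac{2^{1-n}}\kappa.$$
For $i\ge2^{-n}j$ we have $D_j\le\kappa^{-n}D_i$, so $\omega_j\Gamma_i\le\kappa^{-n}s_js_i$. These terms sum to at most $\kappa^{-n}\varepsilon^2$.

*Step 2: decoupling.* Let $Y=\Omega^{1/2}W\Gamma^{1/2}$. The operator inside the norm in the lemma equals $Y^TY-\tau\Gamma$. An entrywise calculation gives $\mathbb EY^TY=\tau\Gamma-\Omega\Gamma$, and $\|\Omega\Gamma\|\le\chi$.

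We use the standard Gaussian decoupling argument (see [18]). Let primes denote independent copies. The matrices $Y_\pm=(Y\pm Y')/\sqrt2$ are independent copies of $Y$, and $Y^TY-Y'^TY'=Y_+^TY_-+Y_-^TY_+$. Also $W=\sqrt2\,\mathbb E[Z\mid W]$. Two applications of Jensen's inequality give
$$\mathbb E\|Y^TY-\mathbb EY^TY\|\le2\,\mathbb E\|Y^TY'\|\le4\,\mathbb E\|\Gamma^{1/2}Z^T\Omega Z'\Gamma^{1/2}\|.$$

*Step 3: the decoupled product.* Let $M=\Gamma^{1/2}Z^T\Omega$. A second-moment calculation and (6) give
$$\mathbb E\|M\|_F\le\sqrt{\operatorname{tr}\Gamma}\,\|\Omega\|_F,\qquad\mathbb E\|M\|\le\sqrt{\operatorname{tr}\Gamma}\,\|\Omega\|+\sqrt{\|\Gamma\|}\,\|\Omega\|_F.$$
Apply (6) to $Z'$, conditionally on $Z$. Using $\|\Gamma\|\le1/\tau$ and $\|\Omega\|_F^2\le\tau\|\Omega\|$, we obtain
$$\mathbb E\|MZ'\Gamma^{1/2}\|\le2\sqrt{\|\Gamma\|\operatorname{tr}\Gamma}\,\|\Omega\|_F+\|\Omega\|\operatorname{tr}\Gamma\le2\sqrt\chi+\chi.$$
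The expectation in the lemma is thus at most $4(2\sqrt\chi+\chi)+\chi$. ∎

**Proof of Theorem 4** Take $\varepsilon_0<1$. If $d=\infty$, then $k$ is finite because $s_i\mu_i\to0$. If $d<\infty$, then $\tau\le\operatorname{tr}S/(q\lambda_d)$, so $p\tau s_d\mu_d\le\varepsilon^2<1$ and $k<d$. In both cases $\tau\le\operatorname{tr}S/\rho$, which gives
$$\tau s_1\le\varepsilon^2/\rho.\tag{8}$$

Consider the event
$$\tfrac34Q\preceq D+X^TDX\preceq\tfrac54Q,\qquad\|X\|\le\tfrac14,\qquad s_1\|Xe_{k+1}\|^2\le s_{k+1}.\tag{9}$$
By Lemma 2 and Markov's inequality, it fails with probability at most
$$4(8\sqrt{\chi_n}+5\chi_n)+8\sqrt2\,\varepsilon+\varepsilon^2.$$
Choose $n$ large and then $\varepsilon_0$ small, both depending only on $\kappa$ and $\eta$, so that this is at most $\eta$. We work on the event (9).

*Upper bound when $\rho>p\mu_1$.* By (8), $k=0$. Taking $u=w_r^*$ in (5) gives, for $t\le N$,
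$$\mathbb E\|w_t^{\rm bias}-w_r^*\|^2\le1+4p\mu_1/\rho\le5.$$
Hence $\text{bias}\le\frac12\mu_1(\sqrt5+2)^2\le9\mu_1$.

*Upper bound when $\rho\le p\mu_1$.* First,
$$\rho\le p\mu_{k+1}/\kappa.\tag{10}$$
This is immediate if $k=0$. If $k\ge1$, then (8) and $p\tau s_k\mu_k\ge1$ give $\rho\le p\mu_k\le p\mu_{k+1}/\kappa$.

Let $L=(A+\rho)^{-1}+D$. Completing the square gives the parallel-sum identity
$$\min_w\big\{\|w-w_m^*\|_{A+\rho}^2+\|w-w_r^*\|_{B+\rho}^2\big\}=\langle\Delta,L^{-1}\Delta\rangle.$$
For parameters in the unit ball, $\|w\|^2\le\|w-w_m^*\|^2+\|w-w_r^*\|^2+2$. It follows that
$$\Phi\le4\|L^{-1}\|+2\rho.\tag{11}$$

To bound $L$ from below, take a unit vector $v$. Put $z=U^Tv$ and $h=(I-X)^{-1}z$, so that $z=h-Xh$, $v=h+Xh$ and $\|z-h\|\le1/4$. We have
$$\langle v,Lv\rangle=\sum_i\frac{z_i^2}{p\mu_i+\rho}+\|v\|_D^2.$$
There are two cases.

- If $\sum_{i>k}z_i^2\ge1/4$, then $\langle v,Lv\rangle\ge1/(4(p\mu_{k+1}+\rho))$.
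- Otherwise $k\ge1$, and the first $k$ coordinates of $z$ have norm at least $3/4$. Those of $h$ then have norm at least $1/2$. Using $p\mu_i\le q\lambda_i$, the parallelogram law and (9),
$$\langle v,Lv\rangle\ge\|z\|_D^2+\|v\|_D^2=2\big(\|h\|_D^2+\|Xh\|_D^2\big)\ge\tfrac32\tau\|h\|_S^2\ge\tfrac38\tau s_k\ge\frac{3\kappa}{8p\mu_{k+1}}.$$

Hence $\|L^{-1}\|\le4\kappa^{-1}(p\mu_{k+1}+\rho)$. By (10) and (11), $\Phi\le34\kappa^{-2}p\mu_{k+1}$. Lemma 1(b) gives $\text{bias}\le51\kappa^{-2}\mu_{k+1}$.

*Lower bound.* Put $i=k+1$ and $h=(I-X)^{-1}e_i$. Since $h=e_i+(I-X)^{-1}Xe_i$, (7) and (9) give
$$\|h\|_S^2\le2s_i+2s_1\|Xe_i\|^2\le4s_i.$$
Since also $h=e_i+Xh$, the upper operator bound in (9) gives
$$\|Xh\|_D^2\le\tfrac14\|h\|_D^2+\tfrac54\tau\|h\|_S^2\le\tfrac12D_i+\tfrac12\|Xh\|_D^2+5\tau s_i.$$
Thus $\|Xh\|_D^2\le D_i+10\tau s_i$. From $Ue_i=e_i+2Xh$ we obtain
$$\|Ue_i\|_D^2\le10D_i+80\tau s_i.$$
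Now $p\mu_iD_i\le1$ by Assumption 5, and $p\mu_i\tau s_i<1$ by the definition of $k$. Therefore $p\mu_i\|Ue_i\|_D^2\le90$. Lemma 1(c) with $v=Ue_i$ yields
$$\text{bias}\ge\frac{\mu_{k+1}}{2\cdot91^2}\ge2^{-15}\mu_{k+1}.\qquad∎$$

## A.3 Bounding the variance error

**Theorem 5** *Let Assumptions 1–4 hold, and let $(\mu_i)$ and $(\lambda_i)$ be the eigenvalues of $H_m$ and $H_r$. Then*
$$\frac{\sigma^2V}{16N}\le\text{var}\le\frac{3\sigma^2V}N,\qquad V\le\sum_i\frac{\mu_i}{p\mu_i+\rho}.$$
*If $d=\infty$, $\mu_i=\lambda_i$ and Assumption 6 holds, then $p\kappa^4d_{\rm eff}/8\le V\le2d_{\rm eff}/p$.*

**Proof of Theorem 5** Let $C_t$ be the covariance of $w_t^{\rm var}$. Assumption 2 gives $\mathbb E_{\mathcal D}[\|x\|^2xx^T]\preceq\alpha RH$. If $C_{t-1}\preceq\gamma\sigma^2I$, then
$$C_t\preceq\gamma\sigma^2(I-2\gamma H+\gamma^2\alpha RH)+\gamma^2\sigma^2H\preceq\gamma\sigma^2I.$$
By induction this holds for all $t$. The martingale differences are $\zeta_t=(H-x_tx_t^T)w_{t-1}^{\rm var}+\xi_tx_t$, and their two summands are uncorrelated. Hence
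$$\sigma^2H\preceq\mathbb E[\zeta_t\zeta_t^T]\preceq\sigma^2H+\mathbb E[xx^TC_{t-1}xx^T]\preceq\tfrac32\sigma^2H.$$
Insert this into (3). All operators in (2) commute, and $\sum_{j=1}^{N-1}(j/N)^2\ge N/8$. Therefore
$$\frac{\sigma^2}{8N}H(H+\rho)^{-2}\preceq\operatorname{Cov}(\bar w_N^{\rm var})\preceq\frac{6\sigma^2}NH(H+\rho)^{-2}.$$
Taking the trace against $H_m/2$ proves the first claim. The second follows from
$$H(H+\rho)^{-2}\preceq(H+\rho)^{-1}\preceq(A+\rho)^{-1}.$$

Now let $d=\infty$ and $\mu_i=\lambda_i$. By Weyl's inequality, the $(2i-1)$-th eigenvalue of $H$ is at most $\lambda_i$. So
$$pV\le\operatorname{tr}\big(H^2(H+\rho)^{-2}\big)\le2d_{\rm eff}.$$
For the lower bound, let $n=\#\{i:\lambda_i>\rho\}$. The spectral projection $P$ of $H$ onto $[0,\rho]$ has codimension at most $2n$. Using $H\succeq A$ and Cauchy interlacing,
$$pV\ge\frac{\operatorname{tr}(PAP\cdot PHP)}{4\rho^2}\ge\frac{\operatorname{tr}((PAP)^2)}{4\rho^2}\ge\frac{p^2}{4\rho^2}\sum_{i>2n}\lambda_i^2.$$
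By doubling, the last sum is at least $\kappa^2\sum_{i>n}\lambda_i^2$ (keep the even indices) and at least $2n\kappa^4\rho^2$ (keep $2n<i\le4n$). It is therefore at least $\kappa^4\rho^2d_{\rm eff}/2$. ∎

Theorems 4 and 5 together prove Theorem 3.

## A.4 Characterizing the limiting risk

**Proof of Theorem 1** By Theorem 5 and dominated convergence,
$$\text{var}\le3\sigma^2\gamma\sum_i\frac{\rho\mu_i}{p\mu_i+\rho}\to0.$$
By the spectral theorem, $\varphi(K)f\to\Pi f$, where $\Pi$ is the orthogonal projection onto
$$\ker K=\ker J^T=\{(A^{-1/2}v,-B^{-1/2}v):v\in\mathcal R\}.$$
Lemma 1(a) then gives $2p\,\mathcal E_m\to\|P_m\Pi f\|^2$. By symmetry, $2q\,\mathcal E_r\to\|(I-P_m)\Pi f\|^2$.

The inner product of $f$ with $(A^{-1/2}v,-B^{-1/2}v)$ equals $\langle\Delta,v\rangle$. Thus $\Pi f=0$ exactly when $\Delta\perp\mathcal R$. Otherwise both components of $\Pi f$ are nonzero, as they are for every nonzero element of $\ker K$.

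Finally, suppose that $\Delta\perp\mathcal R$, so that $J\mathbb E\bar w_N\to f$. If $\mathbb E\bar w_N$ has a bounded subsequence, a weak limit point $w$ satisfies $Jw=f$. Injectivity of $A$ and $B$ gives $w=w_m^*=w_r^*$, so $\Delta=0$. ∎

**Proof of Theorem 2** Let $\mathcal V=\operatorname{ran}H_r^{1/2}=\{v:\sum_jv_j^2/\lambda_j<\infty\}$. Since $p\mu_j\le q\lambda_j$, each $v\in\operatorname{ran}H_m^{1/2}$ equals $Uz$ for some $z\in\mathcal V$. By (7),
$$v=z+2Xh,\qquad h=(I-X)^{-1}z.\tag{12}$$

*Divergent case.* We show that almost surely $Xh\in\mathcal V$ implies $h=0$. By (12) this gives $\mathcal R=\{0\}$, and Theorem 1 applies.

Let $\nu_j=\sum_i\sqrt{s_i}W_{ji}e_i$, so that $(Xh)_j=\sqrt{s_j}\langle\nu_j,h\rangle$. Put
$$\theta_j=\min\{1,s_j/\lambda_j\},\qquad T_n=\sum_{j\le n}\theta_j,\qquad G_n=\frac1{T_n}\sum_{j\le n}\theta_j\nu_j\nu_j^T.$$
Then $T_n\to\infty$. The $(i,l)$ entry of $G_n$ is
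$$\frac{\sqrt{s_is_l}}{T_n}\sum_{j\le n}\theta_jW_{ji}W_{jl}.$$
The products $W_{ji}W_{jl}$ vanish for $j\in\{i,l\}$. The others are independent, with mean $\mathbf 1\{i=l\}$ and variance at most $2$. As $\theta_j\le1$, this entry differs from $S_{il}$ by at most $3s_is_l/T_n$ in mean square. Hence
$$\mathbb E\|G_n-S\|_F^2\le3(\operatorname{tr}S)^2/T_n\to0,$$
and $G_n\to S$ almost surely along a deterministic subsequence.

On this event, take any $h$ with $Xh\in\mathcal V$. Then
$$T_n\langle h,G_nh\rangle\le\sum_j(Xh)_j^2/\lambda_j<\infty$$
for every $n$. Passing to the limit along the subsequence gives $\langle h,Sh\rangle=0$, so $h=0$.

*Convergent case.* We have $\mathbb E\|H_r^{-1/2}X\|_F^2\le\operatorname{tr}S\sum_js_j/\lambda_j<\infty$. So almost surely $H_r^{-1/2}X$ is Hilbert–Schmidt and $X\mathcal H\subseteq\mathcal V$. By (12), $\mathcal R=\operatorname{ran}H_m^{1/2}$, which is dense. Theorem 1 gives positive limits for every $\Delta\ne0$.

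Suppose further that the groups are centered Gaussian and $\mu_i=\lambda_i$. By (7), $M=H_r^{-1/2}UH_r^{1/2}$ differs from $I$ by a Hilbert–Schmidt operator. Replacing $X$ by $-X$ shows the same for its inverse $H_r^{-1/2}U^TH_r^{1/2}$. The Feldman–Hájek theorem [16] states that $\mathcal N(0,H_r)$ and $\mathcal N(0,H_r^{1/2}TH_r^{1/2})$ are equivalent whenever $T$ is positive, boundedly invertible and $T-I$ is Hilbert–Schmidt. Taking $T=MM^T$ shows that the two feature laws are equivalent.

Let $\pi_m,\pi_r$ be their densities with respect to the population feature law. Both are positive almost everywhere. For any measurable predictor $\psi$, the sum of the two excess risks is
$$\tfrac12\sum_g\mathbb E_{\mathcal D}\big[\pi_g(x)(\psi(x)-\langle w_g^*,x\rangle)^2\big]\ge\tfrac14\,\mathbb E_{\mathcal D}\big[\min\{\pi_m(x),\pi_r(x)\}\langle\Delta,x\rangle^2\big].$$
The right side is positive when $\Delta\ne0$ and does not depend on $\psi$. ∎
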